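# Finding Reachability Counterexamples for Markov Chains with a Nearly Quadratic Size Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a probabilistic model violates a safety property, a natural counterexample is a subsystem that violates the property on its own. Finding the smallest one is NP-hard, and the polynomial-time methods in use give no guarantee on size. We give a deterministic polynomial-time algorithm with such a guarantee for finite, explicitly given Markov chains. If the smallest subsystem violating an upper bound on a reachability probability has size OPT, the algorithm returns a subsystem of size $O(\mathrm{OPT}^2\log \mathrm{OPT})$ that violates the same bound. The chain may have arbitrary cycles, and no margin in the probability is needed. It follows that, for every fixed safety formula of PCTL, a violating subsystem of a Markov chain with size polynomial in the optimum can be found in polynomial time. Under the Strongish Planted Clique Hypothesis, a polynomial loss in the number of states or transitions is unavoidable.

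## 1. Introduction

A counterexample has to be read by a designer or analyzed by an abstraction-refinement procedure, and in both cases its size matters. For invariants of non-probabilistic systems, breadth-first search finds a smallest counterexample. For probabilistic systems a single execution is rarely enough, because the counterexample must carry more probability than the property allows.

Chadha and Viswanathan [2010] built their abstraction-refinement framework on counterexamples that are themselves probabilistic models. They proved that the smallest counterexample is hard to compute and, for nested formulas, hard to approximate. They therefore settled for a *minimal* counterexample, obtained by deleting transitions for as long as the violation persists. Its size depends on the order of the deletions, and they left open how to choose a good order.

Small violating subsystems, also called *critical* or *witnessing* subsystems, have since been studied extensively (see Section 7). The basic case is a Markov chain with a bound on a reachability probability. This case is already NP-complete [Funke et al. 2020]. The methods available for general chains are either exact and exponential in the worst case, or heuristic. To our knowledge, no polynomial-time algorithm was known to return a subsystem whose size is polynomial in the optimum. This paper gives one.

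The difficulty is that a small subsystem may owe its probability to exponentially many paths, each of them negligible. The rest of the chain may carry far more probability, but only at a far higher cost. Our algorithm does not always locate the small subsystem. It grows many candidate sets, and we show that one of two things happens. Either some candidate captures half of the probability of the unknown optimum, or some candidate reaches a state of the optimum with such high probability that nothing is lost by restarting from that state.

### 1.1 Our Contributions

All results concern finite Markov chains with rational probabilities, given explicitly.

1. For reachability properties and arbitrary positive integer costs on transitions, we compute in polynomial time a violating subsystem of cost $O(m\log m)\,c(S)$. Here $S$ is any violating subsystem, $m$ is its number of transitions, and $c(S)$ is its cost (Theorem 4.2).
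2. In the size measure of Chadha and Viswanathan, this gives size $O(\mathrm{OPT}^2\log\mathrm{OPT})$, and approximation ratio $O(\sqrt{N\log N})$ on chains of size $N$. If only states are counted and $k$ states suffice, we obtain $O(k^3\log k)$ states (Corollary 4.3).
3. The guarantee extends to all safety formulas of PCTL, with an exponent linear in the nesting depth (Theorem 5.1). The number of transitions remains polynomially bounded in comparison with counterexamples that are not subsystems (Corollary 5.2). We also treat $\omega$-regular properties given by deterministic automata (Corollary 5.3).
4. Under the Strongish Planted Clique Hypothesis, the exponent cannot be lowered below $2$ for states, or below $3/2$ for transitions (Theorem 6.1). These lower bounds do not match our upper bounds.

For Markov chains, these results also supply a deletion order with a proven guarantee for the algorithm of Chadha and Viswanathan.

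### 1.2 Outline of the Paper

Section 2 fixes notation. Section 3 shows how to collect half of the probability of an unknown small subsystem, and Section 4 removes the loss of one half. Section 5 treats richer properties, and Section 6 gives the lower bounds. Earlier work is discussed in Section 7.

## 2. Preliminaries

Logarithms are to base 2. Inside $O(\cdot)$, $\log x$ stands for $\max(1,\log x)$.

### 2.1 Markov Chains and Safety Formulas

**Markov chains.** A Markov chain $\mathcal M$ has a finite set $Q$ of states labeled by propositions, an initial state $s$, and a nonnegative rational matrix $P$ whose rows sum to at most 1. Its set of *transitions* is $E=\{(u,v): P(u,v)>0\}$. The *weight* of a finite path is the product of its transition probabilities. A path *lies in* $T\subseteq E$ if all its transitions belong to $T$.

**Subsystems.** For $T\subseteq E$, the subsystem $\mathcal M_T$ is obtained by setting all probabilities outside $T$ to zero. When we count its states, we count $s$ and the endpoints of the transitions in $T$.

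Each transition $e$ has a positive integer cost $c(e)$, written in binary, and $c(T)=\sum_{e\in T}c(e)$. The *standard cost* of a transition is one plus the bit length of its probability. Chadha and Viswanathan count states, transitions, bits, and the pairs of a simulation relation. For a subsystem with no unreachable transitions, their measure lies between $c(T)$ and $3c(T)+2$ for the standard cost. We therefore call the standard cost of $T$ its *size*.

**Safety formulas.** On Markov chains, the safety formulas of Chadha and Viswanathan are, up to equivalence, the negations of the *liveness formulas*

$$\theta ::= \mathsf{tt}\mid \mathsf{ff}\mid A\mid \neg A\mid \theta\wedge\theta\mid\theta\vee\theta\mid \mathcal P_{\triangleright p}(\mathsf X\,\theta)\mid \mathcal P_{\triangleright p}(\theta\,\mathcal U\,\theta).$$

Here $A$ is a proposition, $p$ is rational, and $\triangleright\in\{>,\ge\}$. By induction on $\theta$, a state that satisfies $\theta$ in $\mathcal M_T$ also satisfies it in $\mathcal M_{T'}$ whenever $T\subseteq T'$.

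### 2.2 Reachability Instances

A *reachability instance* is a Markov chain with costs, together with a target $t\ne s$ that has no outgoing transitions.

**Notation.** Let $h_T(a,v)$ be the probability of reaching $v$ from $a$ in $\mathcal M_T$, with $h_T(a,a)=1$. Let $r_T(u)$ be the probability of returning to $u$ from $u$ in $\mathcal M_T$, in at least one step. Put $f(T)=h_T(s,t)$. Given a threshold $\triangleright p$, the set $T$ is *critical* if $f(T)\triangleright p$.

The strong Markov property gives

$$h_{T\cup T'}(a,w)\ \ge\ h_T(a,v)\,h_{T'}(v,w). \tag{1}$$

Given a state $q$ and sets $Q_1,Q_2\subseteq Q$, define the instance $I(q,Q_1,Q_2)$ as follows. Start in $q$, keep only the transitions leaving $Q_1\setminus Q_2$, and join every state of $Q_2$ to a new target by a transition of probability 1 and cost 1. This converts an until formula with propositional operands into a reachability instance.

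The only optimization result that we need is the following [Grötschel et al. 1988, Chapter 10]. A rational-valued submodular function on the subsets of a finite set can be minimized in polynomial time, given an evaluation oracle and a polynomial bound on the bit length of its values.

**Lemma 2.1.** *Let $g$ be one of the functions $T\mapsto h_T(a,v)$ and $T\mapsto r_T(u)$. Given $T,U\subseteq E$ and a rational $\lambda\ge0$, a set $Y\subseteq U$ maximizing $g(T\cup Y)-\lambda c(Y)$ can be computed in polynomial time.*

*Proof.* The value $g(T)$ is the total weight of the first-passage paths, or first-return paths, that lie in $T$. For a fixed path, the indicator that it lies in $T\cup Y$ is a supermodular function of $Y$. Hence $\lambda c(Y)-g(T\cup Y)$ is submodular. Its values have polynomial bit length and are computed by solving linear systems. ∎

We will often use that $g(T\cup Y)-g(T)$ is the weight of those paths counted by $g$ that lie in $T\cup Y$ but not in $T$.

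## 3. Collecting Half of the Probability

Throughout this section we fix a reachability instance with $n$ states and $E\neq\emptyset$. We first explain why the direct approaches do not suffice.

**Example 3.1.** From $s$, go with probability $1/4$ to a sequence of $j$ fair two-way branchings, each of which immediately rejoins, ending in $t$. Also go from $s$ to each of $2^j$ further states with probability $2^{-j-1}$, and from each of these to $t$. For the threshold $\ge 1/4$, the first part is critical and has $O(j)$ transitions. Adding the most probable paths first produces $2^{j}$ transitions. So does the deletion algorithm, if it examines the first part first.

**Remark.** Suppose we wish to compete with a set $S$ with $f(S)>0$. A maximizer $T$ of $f(T)-\lambda c(T)$, for $\lambda=f(S)/(2c(S))$, satisfies $f(T)\ge f(S)/2$ and $c(T)\le 2c(S)f(E)/f(S)$. But $f(E)/f(S)$ can be exponentially large. For reachability probabilities, we will therefore apply Lemma 2.1 only inside sets whose probability is under control.

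### 3.1 Computing Blocks

Let $p_0$ be the least positive entry of $P$, and let $H=64\,|E|\,c(E)\,p_0^{-n}$. Let $\Lambda$ be the set of integer powers of two in $[1/H,H]$. It has polynomially many elements.

For each $u\in Q$ and $\lambda\in\Lambda$, compute a set $C(u,\lambda)\subseteq E$ maximizing $r_C(u)-\lambda c(C)$ over all $C\subseteq E$. We call these the *loop sets*.

The procedure in Figure 1 takes a state $a$ and maintains one set $T_i$ for each index $i=(v,\tau,K)\in Q\times\Lambda\times\Lambda$. The purpose of $T_i$ is to reach $v$ from $a$. The number $\tau$ is a cap on its probability, and $K$ is a budget. A *supply* is any set $D=T_j\cup C\cup\{e\}$, where $T_j$ is one of the current sets, $C$ is a loop set, and $e\in E$.

> **Blocks**$(a)$
>
> Set $T_i=\emptyset$ for every index $i$.
>
> While there are an index $i=(v,\tau,K)$, a supply $D$ and a set $Y\subseteq D$ with
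> $$h_{T_i\cup D}(a,v)<\tau\quad\text{and}\quad h_{T_i\cup Y}(a,v)-h_{T_i}(a,v)>\frac{\tau}{K}\,c(Y),$$
> replace $T_i$ by $T_i\cup Y$.
>
> Return all sets $T_i$ and $T_i\cup D$, where $i$ is an index and $D$ is a supply.

*Figure 1. Computing the blocks of a state.*

**Proposition 3.2.** *The procedure runs in polynomial time. On termination, every index $i=(v,\tau,K)$ satisfies $c(T_i)\le K$.*

*Proof.* There are polynomially many indices and supplies, and Lemma 2.1 finds a suitable $Y$ whenever one exists. Each update strictly enlarges a set, so each index is updated at most $|E|$ times. If $T_i$ has been updated, summing the gains of its updates gives $(\tau/K)\,c(T_i)\le h_{T_i}(a,v)<\tau$. ∎

We now compare the blocks with a set $S$ that the algorithm does not know. Assume that $f(S)>0$ and that every transition of $S$ is on a path from $s$ to $t$ lying in $S$.

**Notation.** Let $m=|S|$ and $B=8m$, and let $V$ be the set of endpoints of the transitions in $S$. Note that $|V\setminus\{t\}|\le m$. For $x\in V$ put $\beta(x)=h_S(x,t)$, so that $p_0^n\le\beta(x)\le1$. Finally, let

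$$S[\alpha,\alpha']=\{(x,y)\in S:\ \alpha\le\beta(x)\le\alpha'\}.$$

**Lemma 3.3.** *For every $a\in V\setminus\{t\}$ there are $v\in V$ and $Z\in\mathrm{Blocks}(a)$ such that*

$$c(Z)\ \le\ 128\,m\;c\big(S[\beta(a)/B,\ B^2\beta(v)]\big)+2c(S), \tag{2}$$

*and one of the following holds:*

*(i) $h_Z(a,v)\,\beta(v)\ge2\beta(a)$;*

*(ii) $v=t$ and $h_Z(a,t)\ge\beta(a)/2$.*

*Proof.* Let $V_a=\{v\in V:\beta(v)\ge\beta(a)/B\}$. This set contains $a$ and $t$. For $v\in V_a$ let $S_v=S[\beta(a)/B,\,B\beta(v)]$. It contains the transitions of $S$ that leave $a$, so it is nonempty. Choose $K_v,\tau_v\in\Lambda$ with

$$16m\,c(S_v)\le K_v<32m\,c(S_v),\qquad \frac{2\beta(a)}{\beta(v)}\le\tau_v<\frac{4\beta(a)}{\beta(v)}.$$

Write $T_v$ for the final set with index $(v,\tau_v,K_v)$.

For $u\in V_a\setminus\{t\}$ let $\eta_u=1-r_S(u)$. Since $S$ contains a simple path from $u$ to $t$, we have $\eta_u\ge p_0^n$. Choose $\lambda_u\in\Lambda$ with $\eta_u/(2K_u)<\lambda_u\le\eta_u/K_u$, and put $C_u=C(u,\lambda_u)$. Comparing the maximizer $C_u$ with $S$, and using $r_{C_u}(u)\le1$, gives

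$$c(C_u)\le \eta_u/\lambda_u+c(S)\le 2K_u+c(S). \tag{3}$$

Comparing it with $C_u\cup S_u$ gives

$$r_{C_u\cup S_u}(u)-r_{C_u}(u)\le\lambda_u\,c(S_u)\le\frac{\eta_u}{16m}. \tag{4}$$

Call $(u,v)\in S$ *regular* if $u,v\in V_a$ and $\beta(u)\le B\beta(v)$. For a regular transition, let $D_{uv}=T_u\cup C_u\cup\{(u,v)\}$. This set is a supply.

Suppose first that some regular $(u,v)$ has $h_{T_v\cup D_{uv}}(a,v)\ge\tau_v$. Then $Z=T_v\cup D_{uv}$ satisfies (i). By Proposition 3.2 and (3), its cost is at most $K_v+3K_u+2c(S)$. Both $S_u$ and $S_v$ are contained in $S[\beta(a)/B,B^2\beta(v)]$, so (2) holds.

From now on, suppose that there is no such transition. Since the procedure has terminated, for every regular $(u,v)$ the set $Y=D_{uv}\cap S_v$ satisfies

$$h_{T_v\cup Y}(a,v)-h_{T_v}(a,v)\le\frac{\tau_v}{K_v}\,c(S_v)\le\frac{\beta(a)}{4m\,\beta(v)}. \tag{5}$$

Consider the run from $a$, conditioned on reaching $t$ within $S$. This is the Markov chain with probabilities $P(x,y)\beta(y)/\beta(x)$ for $(x,y)\in S$. It reaches $t$ almost surely. From a state $x$, it follows a given path in $S$ ending in $y$ with probability equal to the weight of that path times $\beta(y)/\beta(x)$. We bound the probabilities of three events.

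*Event 1: the run visits some $x$, and later some $y$ with $\beta(y)<\beta(x)/B$.* Fix $x\ne t$ and start from its first visit. The paths from $x$ that end at their first entry to $\{y:\beta(y)<\beta(x)/B\}$ have total weight at most 1. Their conditioned probability is therefore at most $1/B$. Summing over $x$, Event 1 has probability at most $m/B=1/8$.

*Event 2: for some $u\in V_a\setminus\{t\}$, a segment between two consecutive visits to $u$ lies in $S_u$ but not in $C_u$.* Conditioning does not change the probability of a path in $S$ from $u$ to $u$. So the conditioned return probability is $r_S(u)$, and the expected number of visits to $u$ is at most $1/\eta_u$. By (4), each visit starts such a segment with probability at most $\eta_u/(16m)$. Summing over $u$, Event 2 has probability at most $1/16$.

*Event 3: for some regular $(u,v)$, the run visits $v$, and its prefix up to the first visit lies in $D_{uv}\cap S_v$ but not in $T_v$.* By (5), this has probability at most $1/(4m)$ for each $(u,v)$. So Event 3 has probability at most $1/4$.

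With probability at least $9/16$, none of these events occurs.

**Claim.** *If none of the events occurs, then every visited state $v$ belongs to $V_a$, and the prefix up to the first visit to $v$ lies in $T_v$.*

*Proof of the claim.* Since Event 1 does not occur, all visited states belong to $V_a$ and all transitions taken are regular. Moreover, every prefix ending in a state $w$ lies in $S_w$.

We use induction on the time of the first visit to $v$. For $v=a$ the prefix is empty. Otherwise, let $(u,v)$ be the transition by which $v$ is first entered. The prefix up to this point has three parts:

- the prefix up to the first visit to $u$, which lies in $T_u$ by induction;
- zero or more segments between consecutive visits to $u$, which lie in $S_u$, and hence in $C_u$ because Event 2 does not occur;
- the transition $(u,v)$.

Thus the prefix lies in $D_{uv}\cap S_v$. Since Event 3 does not occur, it lies in $T_v$. This proves the claim.

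Applying the claim to $t$, we find that the whole run lies in $T_t$ with probability at least $9/16$. Hence $h_{T_t}(a,t)\ge\beta(a)/2$. Also $c(T_t)\le K_t<32m\,c(S_t)$. So $Z=T_t$ and $v=t$ satisfy (ii) and (2). ∎

### 3.2 Joining Blocks

In case (i) we may restart from $v$ without loss. Moreover $\beta$ at least doubles, which limits how often a transition of $S$ is charged in (2). For $m\ge1$ put

$$\kappa(m)=384\,m\,\lceil\log(16m)\rceil .$$

**Lemma 3.4.** *Given a reachability instance and an integer $W\ge1$, one can compute in polynomial time a set $Y$ with $c(Y)\le2W$ such that $f(Y)\ge f(S)/2$ for every nonempty $S$ with $\kappa(|S|)\,c(S)\le W$.*

*Proof.* An *itinerary* is a sequence $s=a_0,Z_0,a_1,\dots,Z_{\ell-1},a_\ell=t$ with $\ell\le n$ and $Z_i\in\mathrm{Blocks}(a_i)$. Its *value* is $\prod_i h_{Z_i}(a_i,a_{i+1})$, and its *rounded cost* is $\sum_i\lceil n\,c(Z_i)/W\rceil$.

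Compute an itinerary of maximum value among those of rounded cost at most $2n$. This is a dynamic program over the number of steps, the current state and the rounded cost so far. Let $Y$ be the union of its blocks, or $\emptyset$ if there is no such itinerary. Then $c(Y)\le2W$, and by (1), $f(Y)$ is at least the value.

Now fix $S$ as in the statement. We may assume $f(S)>0$ and discard the transitions that are not on a path from $s$ to $t$ in $S$. Starting from $a_0=s$, apply Lemma 3.3 repeatedly until $t$ is reached. Every step except possibly the last is of type (i), and so has $\beta(a_{i+1})\ge2\beta(a_i)$. The states $a_0,\dots,a_{\ell-1}$ are therefore distinct, and $\ell\le\min(m,n)$. The value of this itinerary is at least

$$\frac12\prod_{i<\ell}\frac{\beta(a_i)}{\beta(a_{i+1})}=\frac{f(S)}2 .$$

Suppose that $(x,y)\in S$ is counted in the first term of (2) at steps $i<j$. Then

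$$2^{\,j-i-1}\beta(a_{i+1})\le\beta(a_j)\le B\beta(x)\le B^3\beta(a_{i+1}).$$

So each transition is counted at most $3\log B+2=3\log m+11$ times, and

$$\sum_i c(Z_i)\le\big(128m(3\log m+11)+2m\big)\,c(S)\le\kappa(m)\,c(S)\le W.$$

The rounded cost is thus at most $n+\ell\le2n$, and the dynamic program considers this itinerary. ∎

## 4. Computing Counterexamples

Half of the probability does not make a counterexample. The optimum may also meet the threshold with equality, so even a tiny loss is too much. We first direct Lemma 3.4 at paths that have not yet been collected.

**Notation.** Let $\mu_S(T)=f(S)-f(S\cap T)$. This is the weight of the paths from $s$ to $t$ that lie in $S$ but not in $T$. It does not increase as $T$ grows, and $\mu_S(T)\ge f(S)-f(T)$.

**Lemma 4.1.** *Given $T\subseteq E$ and an integer $W\ge1$, one can compute in polynomial time a set $T^+\supseteq T$ with $c(T^+)\le c(T)+2W$ such that $f(T^+)-f(T)\ge\mu_S(T)/2$ for every nonempty $S$ with $2\kappa(2|S|)\,c(S)\le W$.*

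*Proof.* Form an instance on $Q\times\{0,1\}$ whose second component records whether a transition outside $T$ has been taken. Every transition has two copies, with its original probability and cost. The initial state is $(s,0)$ and the target is $(t,1)$. Paths between them correspond bijectively, with equal weights, to the paths from $s$ to $t$ that do not lie in $T$.

The copies of $S$ form a set of $2|S|$ transitions, with cost $2c(S)$ and probability $\mu_S(T)$. Apply Lemma 3.4 to the new instance, and add to $T$ every transition that has a copy in the output. ∎

Repeating this step would reach the threshold, but the number of repetitions would multiply the cost. The procedure in Figure 2 avoids this. If four augmentations do not reach the threshold, they must have found a substantial part of $S$ itself, and Lemma 2.1 extracts a cheap substitute for that part.

> **Search**$(b,W)$
>
> Set $T=\emptyset$. Repeat at most $3|E|+1$ times:
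>
> 1. Obtain $U$ from $T$ by four successive applications of Lemma 4.1.
> 2. If $U$ is critical, return $U$.
> 3. Put $\Delta=f(U)-f(T)$. Find $Y\subseteq U$ maximizing $f(T\cup Y)-\frac{\Delta}{4b}\,c(Y)$, and replace $T$ by $T\cup Y$.

*Figure 2. Reaching the threshold.*

Put $\rho(m)=24m+32\kappa(2m)$, so that $\rho(m)=O(m\log m)$.

**Theorem 4.2.** *There is a deterministic polynomial-time algorithm that, given a reachability instance and a threshold for which $E$ is critical, returns a critical set $T$ such that*

$$c(T)\le\rho(|S|)\,c(S)\qquad\text{for every nonempty critical set }S.$$

*Proof.* If $\emptyset$ is critical, return it. Otherwise run $\mathrm{Search}(b,W)$ for all powers of two with $1\le b\le2c(E)$ and $1\le W\le4\kappa(2|E|)c(E)$, and return the cheapest set obtained. This takes polynomial time.

Fix a critical set $S$, and write $m=|S|$ and $\mu=\mu_S$. Consider the call in which

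$$c(S)\le b<2c(S),\qquad 2\kappa(2m)\,c(S)\le W<4\kappa(2m)\,c(S).$$

Call a round *unsuccessful* if its set $U$ is not critical.

**Claim.** *In an unsuccessful round, $c(Y)<4b$ and $f(T\cup Y)-f(T)>\mu(T)/4$.*

*Proof of the claim.* Since $S$ is critical and $U$ is not, $f(U)<f(S)$. Hence $0\le\Delta<\mu(T)$. The first augmentation shows that $\Delta\ge\mu(T)/2>0$. Each of the four augmentations gains at least $\mu(U)/2$, so $2\mu(U)\le\Delta<\mu(T)$.

Consider the candidate $Y^*=S\cap U$ in step 3. Counting the paths that lie in $Y^*$ but not in $T$ gives

$$f(T\cup Y^*)-f(T)\ \ge\ \mu(T)-\mu(U)\ >\ \mu(T)/2 .$$

Its penalty $\Delta\,c(Y^*)/(4b)$ is at most $\Delta/4<\mu(T)/4$. The maximizer therefore satisfies

$$f(T\cup Y)-f(T)-\frac{\Delta}{4b}\,c(Y)\ >\ \frac{\mu(T)}4 .$$

This gives the stated gain. Since $T\cup Y\subseteq U$, the gain is at most $\Delta$, and so $c(Y)<4b$. This proves the claim.

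Suppose that four consecutive unsuccessful rounds begin with the same set $S\cap T$. They then have the same value of $\mu(T)$, and together they raise $f(T)$ by more than this value. After the fourth round we would have $f(T)>f(S)$. This is impossible, because $T$ is contained in that round's non-critical set $U$.

At the start of an unsuccessful round, $S\cap T$ is a proper subset of $S$. It only grows, so it takes at most $m$ values. There are thus at most $3m$ unsuccessful rounds. The call then returns a critical set of cost at most $3m\cdot4b+8W\le\rho(m)\,c(S)$. ∎

**Corollary 4.3.** *Consider a reachability instance of size $N$ for which $E$ is critical. Each of the following can be computed in polynomial time.*

1. *A critical set of size $O(\mathrm{OPT}^2\log\mathrm{OPT})$, where $\mathrm{OPT}$ is the least size of a critical set. Its size is within a factor $O(\sqrt{N\log N})$ of the optimum.*
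2. *A critical set with $O(m^2\log m)$ transitions, where $m$ is the least number of transitions of a critical set.*
3. *A critical set with $O(k^3\log k)$ states, where $k$ is the least number of states of a critical set. For chains of bounded out-degree, the bound is $O(k^2\log k)$.*

*Proof.* For the first two parts use standard and unit costs, respectively, and note that $|S|\le c(S)$. The ratio in the first part is at most both $N/\mathrm{OPT}$ and $O(\mathrm{OPT}\log N)$, and hence at most their geometric mean.

For the third part, split each of the $n$ states into an entry copy and an exit copy, joined by a transition of probability 1 and cost $n^2$. Give the original transitions cost 1. Start at the entry copy of $s$, and take the exit copy of $t$ as the target.

A critical set with $k$ states and $m'$ transitions becomes one with $m'+k$ transitions and cost at most $2kn^2$. The output of Theorem 4.2 therefore contains at most $2k\,\rho(m'+k)$ of the new transitions. The corresponding states induce a critical set in the original chain. Finally, $m'\le k^2$, and $m'=O(k)$ when the out-degree is bounded. ∎

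## 5. Counterexamples for Richer Properties

### 5.1 The Safety Fragment of PCTL

Let $\nu(\theta)$ be the number of occurrences of probabilistic operators in a formula $\theta$, and let $d(\theta)$ be their nesting depth.

**Theorem 5.1.** *There are an absolute constant $\gamma$ and a polynomial-time algorithm that, given a Markov chain $\mathcal M$ with costs and a safety formula $\psi$ that it violates, returns $T$ such that $\mathcal M_T$ violates $\psi$. If some subsystem of cost at most $K$ violates $\psi$, where $K\ge1$, then*

$$c(T)\le\nu(\psi)\,\big(\gamma K^2\log(2K)\big)^{d(\psi)}.$$

*Proof.* Fix an integer $b\ge1$ and put $G=3b\,\rho(3b)$. For each state $q$ and each subformula $\theta$ of the liveness formula $\neg\psi$, we either report failure or compute a set $Z(q,\theta)$. We maintain two properties.

(a) If $Z=Z(q,\theta)$ is defined, then $q$ satisfies $\theta$ in $\mathcal M_Z$ and $c(Z)\le\nu(\theta)G^{d(\theta)}$.

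(b) If $q$ satisfies $\theta$ in some $\mathcal M_S$ with $c(S)\le b$, then $Z(q,\theta)$ is defined.

For a literal or a constant, return $\emptyset$ if it holds in $q$, and fail otherwise. For a conjunction, return the union of the two sets if both are defined. For a disjunction, return either set that is defined. Both properties follow, using monotonicity of liveness formulas.

Let $\theta=\mathcal P_{\triangleright p}(\theta_1\,\mathcal U\,\theta_2)$, and let $Q_i$ be the set of states $x$ for which $Z(x,\theta_i)$ is defined. Apply Theorem 4.2 to $I(q,Q_1,Q_2)$ with threshold $\triangleright p$. Fail if there is no critical set, or if the output $T$ costs more than $G$. Otherwise let $Z(q,\theta)$ be the union of:

- the transitions of $\mathcal M$ in $T$;
- the set $Z(x,\theta_1)$, for each such transition $(x,y)$;
- the set $Z(x,\theta_2)$, for each added transition $(x,t)$ in $T$.

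Every path to the target in $T$, with its last step removed, witnesses $\theta_1\,\mathcal U\,\theta_2$ in the resulting subsystem. These paths end at their first visit to $Q_2$, so they describe disjoint events. Hence $q$ satisfies $\theta$. Since $|T|\le G$, the cost is at most

$$G+G\,(\nu(\theta)-1)\,G^{d(\theta)-1}\le\nu(\theta)\,G^{d(\theta)}.$$

This proves (a).

For (b), suppose that $q$ satisfies $\theta$ in $\mathcal M_S$ and $c(S)\le b$. By induction, $Q_i$ contains all states that satisfy $\theta_i$ in $\mathcal M_S$. So every path of $\mathcal M_S$ from $q$ that witnesses the until formula has a prefix that passes through $Q_1\setminus Q_2$ and ends in $Q_2$. Take the transitions of $S$ that survive in $I(q,Q_1,Q_2)$, together with the added transitions at the states reachable from $q$ in $S$. There are at most $b+1$ such states. This gives a critical set of cost at most $3b$, so the output costs at most $G$.

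For $\theta=\mathcal P_{\triangleright p}(\mathsf X\,\theta_1)$, use an instance with a fresh initial state that copies the transitions from $q$ to $Q_1$. Join each $x\in Q_1$ to the target with probability 1 and cost 1, and attach $Z(x,\theta_1)$ when that transition is selected. The same argument applies.

Finally, try $b=1,2,4,\dots$ until $Z(s,\neg\psi)$ is defined. By (b), this happens with $b<2K$, and within polynomially many attempts. ∎

**Remark.** Run the deletion algorithm of Chadha and Viswanathan with the transitions outside $T$ examined first. All of them are deleted, so the result is a minimal counterexample that obeys the bound of Theorem 5.1.

Chadha and Viswanathan also allow counterexamples that are not subsystems. Such a counterexample is a pair $(\mathcal E,\mathcal R)$. Here $\mathcal E$ is a Markov decision process violating $\psi$, and $\mathcal R$ is a simulation of $\mathcal E$ by $\mathcal M$ that relates the initial states. The size of the pair is at least $|\mathcal R|$.

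**Corollary 5.2.** *Suppose that a Markov chain $\mathcal M$ and a safety formula $\psi$ have a counterexample $(\mathcal E,\mathcal R)$ of size $k$. With unit costs, Theorem 5.1 returns a violating subsystem with at most $\nu(\psi)\big(\gamma k^4\log(2k^2)\big)^{d(\psi)}$ transitions.*

*Proof.* Let $X$ be the set of states of $\mathcal M$ that occur in $\mathcal R$, and let $S=E\cap(X\times X)$. Then $|S|\le k^2$. Apart from equality of labels, being a simulation means that

$$\xi(A)\le\sum_{y\in\mathcal R(A)}P(q,y)$$

for every $(z,q)\in\mathcal R$, every choice $\xi$ at $z$, and every set $A$ of states of $\mathcal E$. These inequalities involve only transitions in $S$. So $\mathcal M_S$ also simulates $\mathcal E$. Simulation preserves liveness formulas [Chadha and Viswanathan 2010, Section 2], and hence $\mathcal M_S$ violates $\psi$. ∎

### 5.2 Linear-Time Properties

Let $\mathcal A$ be a deterministic Rabin automaton with $\alpha$ states. Let $f_{\mathcal A}(T)$ be the probability of the infinite runs that lie in $T$ and are accepted by $\mathcal A$.

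**Corollary 5.3.** *Given a Markov chain with costs, the automaton $\mathcal A$, and a threshold with $f_{\mathcal A}(E)\triangleright p$, one can compute in polynomial time a set $T$ with $f_{\mathcal A}(T)\triangleright p$. It satisfies $c(T)\le2\alpha\,\rho(2\alpha|S|)\,c(S)$ for every nonempty $S$ with $f_{\mathcal A}(S)\triangleright p$.*

*Proof.* Form the product chain, giving each transition the cost of its projection. Almost every infinite run enters a recurrent class and takes all transitions of that class infinitely often. Whether the run is accepted is then determined by the class.

For each accepting class $F$, delete its transitions and join each of its states to a new state $z_F$, with probability 1 and cost 1. Join $z_F$ to a new target $t$ with probability 1, at the cost of the projection of the transitions of $F$.

A set $S$ yields a set $S'$ in this instance: take its surviving copies, and the new transitions of each accepting class whose projection lies in $S$. Then $f(S')=f_{\mathcal A}(S)$, $|S'|\le2\alpha|S|$ and $c(S')\le2\alpha\,c(S)$. Conversely, given $T'$, project its product transitions and add the projection of $F$ whenever $(z_F,t)\in T'$. The resulting set $T$ has $c(T)\le c(T')$ and $f_{\mathcal A}(T)\ge f(T')$. Now apply Theorem 4.2. ∎

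## 6. Limits of Approximation

In the Smallest $\ell$-Edge Subgraph problem, one seeks a smallest set of vertices spanning at least $\ell$ edges of a given graph. The Strongish Planted Clique Hypothesis states that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $\lceil n^\delta\rceil$. Under this hypothesis, Smallest $\ell$-Edge Subgraph has no polynomial-time $o(\sqrt\ell)$-approximation [Manurangsi et al. 2021, Corollary 11]. The following reduction is similar to the clique reduction of Funke et al. [2020].

**Theorem 6.1.** *Assume the Strongish Planted Clique Hypothesis, and let $\varepsilon>0$. Even on acyclic reachability instances, no polynomial-time algorithm always returns a critical set with $O(k^{2-\varepsilon})$ states, and none always returns one with $O(m^{3/2-\varepsilon})$ transitions. Here $k$ and $m$ are the respective optima.*

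*Proof.* We may assume $\varepsilon<1/2$. Take a graph on $\{1,\dots,n\}$ with at least $\ell\ge1$ edges, and let $z\ge\sqrt\ell$ be the least number of vertices spanning $\ell$ edges. Fix an integer $w\ge1$.

For each vertex $x$, create states $x$ and $x'$. Join $s$ to $x$ by a separate path of $w$ transitions and weight $1/n$. Join $x'$ to $t$ by a separate path of $w$ transitions and weight 1. For each edge $\{x,y\}$ with $x<y$, add the transition $(x,y')$ with probability $1/n$. The threshold is $\ge\ell/n^2$.

There is a critical set with at most $2wz+\ell$ transitions, and for $w=1$ it has at most $2z+2$ states. Conversely, let $T$ be critical. The vertices for which $T$ contains one of their two paths span at least $\ell$ edges. Their number is at most $|T|/w$, and at most the number of states of $T$.

For states, take $w=1$. The supposed algorithm yields $O(z^{2-\varepsilon})$ vertices. For transitions, take $w=\lceil\sqrt\ell\rceil\le z$. Then $m\le3wz$, and the supposed algorithm yields $O((wz)^{3/2-\varepsilon}/w)=O(z^{2-\varepsilon})$ vertices.

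Any $\ell$ edges also give a solution with at most $2\ell$ vertices. The better of the two solutions has ratio

$$O\big(\min(z^{1-\varepsilon},\ \ell/z)\big)=O\big(\ell^{(1-\varepsilon)/(2-\varepsilon)}\big)=o(\sqrt\ell),$$

which contradicts the cited result. ∎

## 7. Related Work

**Counterexample generation.** Han and Katoen [2007] compute counterexamples as sets of paths, and Aljazzar and Leue [2010] build subgraphs by heuristic search. Wimmer et al. [2014] compute smallest critical subsystems by mixed integer programming, also for $\omega$-regular properties. Funke et al. [2020] relate subsystems to Farkas certificates and derive exact methods and linear programming heuristics. Ábrahám et al. [2014] survey the area. None of these methods comes with both a polynomial running time and a size guarantee on general chains.

**Complexity of smallest counterexamples.** Chadha and Viswanathan [2010] prove NP-completeness for Markov decision processes. For Markov chains with nested formulas, they exclude a ratio of $O(2^{\log^{1-\varepsilon}N})$ unless NP has quasi-polynomial algorithms. Funke et al. [2020] prove NP-completeness for reachability in acyclic chains, and give a polynomial algorithm for tree-shaped chains. Jantsch et al. [2021] show that hardness persists at bounded tree width. Theorem 4.2 places no restriction on the graph.

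**Techniques.** Trading a supermodular objective against a linear price is standard in dense subgraph problems [Nagano et al. 2011; Chekuri et al. 2022], and the remark in Section 3 is an instance of that idea. Gollapudi et al. [2026] study small subgraphs that retain a large fraction of the total weight. Allowing the output to be polynomially larger than the target appears in work on sparse cuts [Kwok and Lau 2012] and bipartite dense subgraphs [Kapralov et al. 2026]. The conditioned chain in Lemma 3.3 is Doob's $h$-transform. The induction there follows the first-entrance transitions familiar from Broder [1989] and Aldous [1990].

## 8. Conclusions and Future Work

For Markov chains and any fixed safety formula, a counterexample of size polynomial in that of the smallest violating subsystem can be found in polynomial time. For reachability the polynomial is quadratic up to a logarithm, and the probability threshold is met without any relaxation.

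Several questions remain. Under the hypothesis of Section 6, the best exponent lies between $3/2$ and $2$ for transitions, and between $2$ and $3$ for states. Our running time is a polynomial of high degree, and we have not implemented the algorithm. Finally, for a Markov decision process, our results apply to the chain induced by a given memoryless scheduler, such as one returned by a model checker. They give no guarantee relative to counterexamples that use other schedulers.
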